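# A TRUST REGION EXACT PENALTY ALGORITHM WITH UNBOUNDED HESSIAN APPROXIMATIONS: A QUANTILE CONDITION AND CONVERGENCE WITH THE SR1 UPDATE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a trust region algorithm based on the $\ell_1$-exact penalty function for inequality constrained problems with continuously differentiable data. We assume that the iterates are bounded and that the reciprocals of a running quantile of the norms of the Hessian approximations have a divergent sum. The algorithm then reaches, or has as a limit point, a KKT point, an infeasible stationary point, or a feasible point violating the Mangasarian–Fromovitz condition. The quantile replaces the running maximum of the classical theory. Its level must exceed an explicit threshold, which cannot be lowered. For locally Lipschitz gradients, we show that the symmetric rank-one (SR1) update with its usual skipping test always satisfies the condition. A safeguarded BFGS update with exact subproblem solutions needs $\mathscr O(\varepsilon^{-2})$ iterations while the penalty parameter stays away from zero. Finally, suppose that the penalty parameter settles and the iterates converge to a nondegenerate solution. Under a condition on the steps, the SR1 matrices then converge, and the rate is one-step Q-superlinear if only finitely many updates are skipped.

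**Keywords.** Exact penalty function; Global convergence; Symmetric rank-one update; Trust region; Unbounded Hessian approximations.

## 1. INTRODUCTION

Many algorithms for nonlinear optimization problems (NLPs) minimize the $\ell_1$-exact penalty function with the help of quasi-Newton matrices. Ahmadzadeh and Mahdavi-Amiri [1] recently proposed a projected trust region-line search method of this kind. Their main result [1, Theorem 3.1] asserts that the method reaches, or has as a limit point, a first-order point of the penalty function or an infeasible stationary point. Besides bounded iterates, it assumes twice continuously differentiable data, linearly independent active gradients (LICQ), finitely many stationary points that are not first-order points, and bounded Hessian approximations.

For bounded matrices, penalty methods that need neither LICQ nor the finiteness assumption are known [3, 5, 7]. The bound on the matrices is harder to remove, because quasi-Newton formulas do not enforce it. Powell [17] proved convergence of unconstrained trust region methods when $\|H_k\|=\mathscr O(k)$, and Yuan [19] extended this to composite functions, which include penalty functions with a fixed parameter. The weakest general growth condition known to us is that of Powell and Toint [17, 18] (see also [9, Section 8.4]):

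$$\sum_{K=1}^\infty\frac1{1+\max_{k<K}\|H_k\|}=\infty. \tag{1.1}$$

Diouane, Habiboullah and Orban [11] obtained the corresponding iteration bounds: $\mathscr O(\varepsilon^{-2/(1-t)})$ if $\|H_k\|=\mathscr O(k^t)$ with $t<1$, and $\exp(\mathscr O(\varepsilon^{-2}))$ if $t=1$.

This theory has two gaps. First, (1.1) never forgets a large matrix, even one that is corrected at once. Second, it has not been available for the SR1 update with its usual skipping test, for which the direct estimate permits geometric growth. The analyses of that update assume uniformly linearly independent steps [8] or bounded matrices [4, 15]. Under the latter assumption, and without skipped updates, the known rate is $(n+1)$-step superlinear.

We prove the following results, all for bounded iterates.

1. The conclusion of [1, Theorem 3.1] holds for our algorithm with continuously differentiable data, with no finiteness assumption, and with the maximum in (1.1) replaced by a quantile of any level above a threshold $\theta^*$ (Theorem 3.1). Dropping LICQ adds the usual degenerate alternative. For the radius factors used in [1], $\theta^*=1/2$. Thus it suffices that $\|H_k\|=\mathscr O(k)$ on a set of iterations of lower density above $1/2$; the other matrices are arbitrary. Every level below $\theta^*$ fails (Example 5.1).
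2. The total variation of the SR1 matrices is bounded by a constant multiple of the initial error plus the sum of the secant errors (Lemma 3.4). For locally Lipschitz gradients, this gives global convergence with no assumption on the matrices.
3. For locally Lipschitz gradients, a safeguarded BFGS update with exact subproblem solutions needs $\mathscr O(\varepsilon^{-2})$ iterations while the penalty parameter stays away from zero (Theorem 3.2). Its linear growth estimate would give only an exponential bound.
4. Under the local assumptions of Section 4, the SR1 matrices converge. If only finitely many updates are skipped, the iterates converge one-step Q-superlinearly (Theorem 4.1).

To our knowledge, these statements are new even without constraints. Unlike the classical results, the first and third use the fact that a very successful iteration enlarges the radius by a fixed factor, as it does in [1].

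Our algorithm is not identical to that of [1]. It keeps the penalty function, the ratio test and the radius rule (with a cap), but uses Fletcher's model and second-order correction [13, 14]. This requires solving convex quadratic programs with simple bounds. Some change is necessary: Example 5.2 shows that Algorithm 1 of [1], as printed, can stall on a linear program.

Section 2 describes the algorithm. Sections 3 and 4 treat global and local convergence, Section 5 gives the two examples, and Section 6 concludes.

**Notations:** We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\sigma_1(F)\ge\dots\ge\sigma_n(F)$ for the singular values of a matrix $F$. The parts $[a]^+=\max\{a,0\}$ and $[a]^-=\max\{-a,0\}$ are taken componentwise. For nonnegative quantities, $a\asymp b$ means that $a=\mathscr O(b)$ and $b=\mathscr O(a)$.

## 2. ALGORITHM

Consider the problem

$$\min_x\ f(x)\quad\text{s.t.}\quad c_i(x)\ge0,\quad i=1,\dots,m, \tag{NLP}$$

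with continuously differentiable $f,c_i:\mathbb R^n\to\mathbb R$. Let $A(x)$ be the matrix with columns $\nabla c_i(x)$. As in [1], the constraint violation, the penalty function and the KKT residual are

$$h(x):=\|[c(x)]^-\|_1,\qquad p(x;\mu):=\mu f(x)+h(x),\qquad \Psi(x,y):=\begin{bmatrix}\nabla f(x)-A(x)y\\ \min\{c(x),y\}\end{bmatrix}.$$

A point $x$ is a *KKT point* if $\Psi(x,y)=0$ for some $y$. It is an *infeasible stationary point* if $h(x)>0$ and all directional derivatives of $h$ at $x$ are nonnegative. A feasible point $x$ is an *approximate KKT point* [2] if $\Psi(x^j,y^j)\to0$ for some $x^j\to x$ and $y^j\ge0$. The Mangasarian–Fromovitz condition (MFCQ) holds at a feasible $x$ if no nonzero $\lambda\ge0$ satisfies $A(x)\lambda=0$ and $\lambda^Tc(x)=0$. It is implied by LICQ.

Put $L(x,\lambda;\mu):=\mu f(x)-\lambda^Tc(x)$. The linearized penalty function is

$$\begin{aligned}\ell(d;x,\mu)&:=\mu\big(f(x)+\nabla f(x)^Td\big)+\|[c(x)+A(x)^Td]^-\|_1\\ &=\max_{\lambda\in[0,1]^m}\big\{L(x,\lambda;\mu)+\nabla_xL(x,\lambda;\mu)^Td\big\}.\end{aligned} \tag{2.1}$$

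We measure stationarity by the number $\chi(x;\mu)\ge0$ given by

$$\chi(x;\mu)^2:=\min_{\lambda\in[0,1]^m}\Big\{\sum_{i=1}^m\big(\lambda_i[c_i(x)]^++(1-\lambda_i)[c_i(x)]^-\big)+\tfrac12\|\nabla_xL(x,\lambda;\mu)\|^2\Big\}. \tag{2.2}$$

The sum in (2.2) equals $p(x;\mu)-L(x,\lambda;\mu)$. The function $\chi$ is continuous, since the minimum is over a fixed compact set. We record its other standard properties.

**Proposition 2.1.** *Let $\mu\in[0,1]$, let $\lambda$ solve (2.2), and write $\chi=\chi(x;\mu)$ and $\ell=\ell(\cdot\,;x,\mu)$.*

*(1) If $\chi(x;0)=0$ and $h(x)>0$, then $x$ is an infeasible stationary point.*

*(2) If $\mu>0$, then $\|\Psi(x,\lambda/\mu)\|_\infty\le\max\{\sqrt2\chi/\mu,\ h(x)\}$.*

*(3) For all $\delta>0$ and $b\ge1$,*

$$\max_{\|d\|\le\delta}\Big\{\ell(0)-\ell(d)-\tfrac b2\|d\|^2\Big\}\ge\tfrac12\chi\min\{\delta,\chi/b\}.$$

*Proof.* (1) For $\mu=0$ we have $h(x)=-\lambda^Tc(x)$ and $A(x)\lambda=0$. Hence $h(x+d)\ge-\lambda^Tc(x+d)=h(x)+o(\|d\|)$.

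(2) By (2.2), $\|\nabla_xL\|\le\sqrt2\chi$. If $c_i(x)\ge0$, then $0\le\min\{c_i(x),\lambda_i/\mu\}\le(\lambda_ic_i(x)/\mu)^{1/2}\le\chi/\mu$. Otherwise the absolute value of this minimum is at most $h(x)$.

(3) Let $\chi>0$. By (2.1) and the minimax theorem, $\chi^2=\max_d\{\ell(0)-\ell(d)-\frac12\|d\|^2\}$, and the maximizer is $\bar d=-\nabla_xL(x,\lambda;\mu)$. Put $t=\min\{1/b,\delta/(\sqrt2\chi)\}$. Then $\|t\bar d\|\le\delta$, and convexity of $\ell$ gives

$$\ell(0)-\ell(t\bar d)-\tfrac b2\|t\bar d\|^2\ge t\chi^2+\tfrac t2(1-bt)\|\bar d\|^2\ge t\chi^2.\qquad\square$$

At iteration $k$, write $\chi_k=\chi(x_k;\mu_k)$ and $\ell_k=\ell(\cdot\,;x_k,\mu_k)$. For a symmetric matrix $H_k$, the model and the predicted reduction along a step $s_k$ are

$$\check p_k(s):=\ell_k(s)+\tfrac12s^TH_ks,\qquad \mathrm{Pred}_k:=\check p_k(0)-\check p_k(s_k).$$

For a fixed $\kappa\in(0,1/2]$, we require

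$$\|s_k\|\le\delta_k,\qquad \mathrm{Pred}_k\ge\kappa\chi_k\min\Big\{\delta_k,\frac{\chi_k}{1+\|H_k\|}\Big\}. \tag{2.3}$$

The Cauchy step $t\bar d$ above, with $b=1+\|H_k\|$, satisfies (2.3). So does every step in the trust region with a smaller model value. The *vertical step* $v_k$ is the minimum norm least squares solution of

$$\nabla c_i(x_k)^Tv=c_i(x_k)+\nabla c_i(x_k)^Ts_k-c_i(x_k+s_k)\quad\text{for all $i$ with }|c_i(x_k)|\le\chi_k. \tag{2.4}$$

**Algorithm 1** A trust region exact penalty algorithm.

Choose $\kappa\in(0,1/2]$, $0<\rho^{\rm s}\le\rho^{\rm vs}<1$, $0<\gamma_c<1<\gamma_e$, $0<\delta_0\le\delta_{\max}$ and $x_0$. Set $\mu_{-1}=1$. For $k=0,1,\dots$:

1. If $h(x_k)>0$ and $\chi(x_k;0)=0$, stop.
2. Let $\mu_k$ be the first $\mu$ among $\mu_{k-1},\mu_{k-1}/2,\dots$ such that
$$\chi(x_k;\mu)^2\ge\mu^2h(x_k). \tag{2.5}$$
Let $\lambda_k$ solve (2.2) at $(x_k,\mu_k)$, and set $y_k=\lambda_k/\mu_k$. If $\chi_k=0$, stop.
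3. Choose $H_k$ and a step $s_k$ satisfying (2.3). Let $x_k^+$ be whichever of $x_k+s_k$ and $x_k+s_k+v_k$ has the smaller value of $p(\cdot\,;\mu_k)$.
4. Compute $\rho_k=\big(p(x_k;\mu_k)-p(x_k^+;\mu_k)\big)/\mathrm{Pred}_k$.
   - If $\rho_k\ge\rho^{\rm vs}$ (*very successful*), set $x_{k+1}=x_k^+$ and $\delta_{k+1}=\min\{\gamma_e\delta_k,\delta_{\max}\}$.
   - If $\rho^{\rm s}\le\rho_k<\rho^{\rm vs}$, set $x_{k+1}=x_k^+$ and $\delta_{k+1}=\delta_k$.
   - If $\rho_k<\rho^{\rm s}$ (*failed*), set $x_{k+1}=x_k$ and $\delta_{k+1}=\gamma_c\delta_k$.

Step 2 is finite, because either $h(x_k)=0$ or $\chi(x_k;0)>0$.

We consider two specific choices of $H_k$. Both are applied after every iteration, including failed ones, and use a constant $\nu\in(0,1)$ and the vector

$$g_k:=\nabla_xL(x_k+s_k,\lambda_k;\mu_k)-\nabla_xL(x_k,\lambda_k;\mu_k).$$

The *SR1 update* starts from any symmetric $H_0$. With $r_k=g_k-H_ks_k$, it sets

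$$H_{k+1}=H_k+\frac{r_kr_k^T}{r_k^Ts_k}\quad\text{if } r_k\ne0\text{ and }|r_k^Ts_k|\ge\nu\|r_k\|\|s_k\|, \tag{2.6}$$

and $H_{k+1}=H_k$ otherwise. The update is *skipped* if $|r_k^Ts_k|<\nu\|r_k\|\|s_k\|$.

The *safeguarded BFGS update* starts from a positive definite $H_0$ and sets

$$H_{k+1}=H_k-\frac{H_ks_ks_k^TH_k}{s_k^TH_ks_k}+\frac{\bar g_k\bar g_k^T}{s_k^T\bar g_k}. \tag{2.7}$$

Here $\bar g_k=g_k$ if $s_k^Tg_k>\nu\|s_k\|\|g_k\|$. Otherwise $\bar g_k=g_k+(2\|g_k\|/\|s_k\|+\nu)s_k$, a shift of the kind used by Li and Fukushima [16].

## 3. GLOBAL CONVERGENCE

Call a number $b_k\ge1$ a *curvature bound* for iteration $k$ if

$$\mathrm{Pred}_k\ge\kappa\chi_k\min\{\delta_k,\chi_k/b_k\}\qquad\text{and}\qquad s_k^TH_ks_k\ge-b_k\|s_k\|^2. \tag{3.1}$$

The number $1+\|H_k\|$ is always one, but there may be much smaller ones. Directional measures of curvature were also used by Toint [18]. Given curvature bounds and $\theta\in(0,1]$, let $q_K(\theta)$ be the $\lceil\theta K\rceil$th smallest of $b_0,\dots,b_{K-1}$. Define

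$$\alpha:=\ln\gamma_e,\qquad\beta:=\ln(1/\gamma_c),\qquad\theta^*:=\frac{\max\{\alpha,\beta\}}{\alpha+\beta}.$$

We use the following assumptions, each only where it is named.

**Assumption 3.1.** The functions $f$ and $c_i$ are continuously differentiable, and $\{x_k\}$ is bounded.

**Assumption 3.2.** If the run is infinite, then there are curvature bounds and $\theta\in(\theta^*,1]$ with $\sum_{K\ge1}1/q_K(\theta)=\infty$.

**Assumption 3.3.** The gradients of $f$ and $c_i$ are locally Lipschitz continuous.

Condition (1.1) is the case $\theta=1$, $b_k=1+\|H_k\|$ of Assumption 3.2. It is strictly stronger. For instance, let $\|H_k\|=k^2$ when $k$ is a power of two, and $\|H_k\|\le1$ otherwise. Then (1.1) fails, while $q_K(\theta)$ is bounded for each $\theta<1$.

Under Assumption 3.1, fix a compact convex set $\mathscr X$ containing all points within distance $\delta_{\max}$ of an iterate. Let $\omega(t)$ be the maximum of

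$$\|\nabla f(x)-\nabla f(x')\|+\sum_i\|\nabla c_i(x)-\nabla c_i(x')\|$$

over $x,x'\in\mathscr X$ with $\|x-x'\|\le t$. Then $\omega(t)\to0$ as $t\downarrow0$, and

$$|p(x_k+s_k;\mu_k)-\ell_k(s_k)|\le\omega(\|s_k\|)\|s_k\|,\qquad\|g_k\|\le\omega(\|s_k\|). \tag{3.2}$$

Under Assumption 3.3, $\omega(t)\le Mt$ for some $M$.

Put $D_k:=p(x_k;\mu_k)-p(x_{k+1};\mu_k)\ge0$ and $\pi_k:=\mu_{k-1}(f(x_k)-\min_{\mathscr X}f)+h(x_k)$. Since $\mu_k\le\mu_{k-1}$,

$$0\le\pi_{k+1}\le\pi_k-D_k,\qquad\text{and hence}\qquad\sum_kD_k\le\pi_0. \tag{3.3}$$

For each $\varepsilon\in(0,1]$, fix $\zeta=\zeta(\varepsilon)$ such that

$$0<\zeta\le\min\{\varepsilon,\delta_0\},\qquad\zeta/2+\omega(\zeta)\le(1-\rho^{\rm vs})\kappa\varepsilon.$$

Under Assumption 3.3 we take $\zeta$ to be a fixed multiple of $\varepsilon$.

The first lemma is the usual statement about small radii.

**Lemma 3.1.** *Let Assumption 3.1 hold. If $\chi_k\ge\varepsilon$ and $b_k\delta_k\le\zeta$, then iteration $k$ is very successful.*

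*Proof.* We have $\delta_k\le\zeta$ and $\delta_k\le\chi_k/b_k$, so $\mathrm{Pred}_k\ge\kappa\varepsilon\delta_k$. By (3.1) and (3.2),

$$p(x_k;\mu_k)-p(x_k^+;\mu_k)\ge\mathrm{Pred}_k-\big(\tfrac12b_k\delta_k+\omega(\delta_k)\big)\delta_k\ge\rho^{\rm vs}\,\mathrm{Pred}_k.\qquad\square$$

Large matrices can waste later iterations by making the radius either too small or too large. The next lemma limits both effects with one potential function.

**Lemma 3.2.** *Let Assumption 3.1 hold, let $q\ge1$, and let $\chi_k\ge\varepsilon$ for $k_0\le k<K$. Suppose that $N_{\rm g}$ of these iterations have $b_k\le q$. Then at least*

$$N_{\rm g}-\theta^*(K-k_0)-\frac1{\alpha+\beta}\Big|\ln\frac{q\delta_{k_0}}{\gamma_c\zeta}\Big|$$

*of them satisfy $D_k\ge\kappa_1\varepsilon\zeta/q$, where $\kappa_1:=\rho^{\rm s}\kappa\gamma_c/\gamma_e$.*

*Proof.* Define

$$z_k:=\ln\frac{q\delta_k}{\gamma_c\zeta},\qquad\Phi_k:=(1-\theta^*)\max\Big\{\frac{z_k}\beta,-\frac{z_k}\alpha\Big\}.$$

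Then $0\le\Phi_k\le|z_k|/(\alpha+\beta)$. Every iteration has $z_{k+1}-z_k\in[-\beta,\alpha]$, and therefore

$$\Phi_{k+1}-\Phi_k\le(1-\theta^*)\max\{\alpha/\beta,\beta/\alpha\}=\theta^*.$$

An iteration with $b_k\le q$ falls into one of three cases.

(a) It fails. Lemma 3.1 gives $q\delta_k>\zeta$, that is, $z_k>\beta$. Hence $z_{k+1}=z_k-\beta>0$ and $\Phi_{k+1}-\Phi_k=\theta^*-1$.

(b) It has $z_k\le-\alpha$. By Lemma 3.1 it is very successful, and $\gamma_e\delta_k\le\zeta\le\delta_{\max}$. Hence $z_{k+1}=z_k+\alpha\le0$, and again $\Phi_{k+1}-\Phi_k=\theta^*-1$.

(c) It does not fail and has $z_k>-\alpha$. Then $\delta_k>\gamma_c\zeta/(\gamma_eq)$, so

$$D_k\ge\rho^{\rm s}\kappa\varepsilon\min\{\delta_k,\varepsilon/q\}\ge\kappa_1\varepsilon\zeta/q.$$

If case (c) occurs $N_{\rm c}$ times, summation gives $0\le\Phi_K\le\Phi_{k_0}+\theta^*(K-k_0)-(N_{\rm g}-N_{\rm c})$. This is the claim. □

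Applying this count to each running quantile gives the basic estimate.

**Lemma 3.3.** *Let Assumption 3.1 hold, let $\theta\in(\theta^*,1]$, and put $\tau=(\theta-\theta^*)/3$. If $\chi_k\ge\varepsilon$ for $k_0\le k<N$, then*

$$\sum_{K=1}^N\frac1{q_K(\theta)}\le K_0+\frac1{(\alpha+\beta)\tau}+\frac{2\pi_0}{\tau\kappa_1\varepsilon\zeta},\qquad K_0:=\frac1\tau\Big(k_0+\frac1{\alpha+\beta}\Big|\ln\frac{\delta_{k_0}}{\gamma_c\zeta}\Big|\Big).$$

*Proof.* Write $q_K=q_K(\theta)$. The terms with $K\le K_0$ contribute at most $K_0$, since $q_K\ge1$. The terms with $q_K>e^{(\alpha+\beta)\tau K}$ contribute at most $1/((\alpha+\beta)\tau)$.

For any other $K$, apply Lemma 3.2 with $q=q_K$, for which $N_{\rm g}\ge\theta K-k_0$. The number of iterations with $D_k\ge\kappa_1\varepsilon\zeta/q_K$ is at least

$$3\tau K-\tau K_0-\frac{\ln q_K}{\alpha+\beta}\ge\tau K.$$

Let $D_{(1)}\ge D_{(2)}\ge\cdots$ be the numbers $D_0,\dots,D_{N-1}$ in decreasing order. We have shown that $1/q_K\le D_{(\lceil\tau K\rceil)}/(\kappa_1\varepsilon\zeta)$. Each integer equals $\lceil\tau K\rceil$ for at most $2/\tau$ values of $K$. Summing and using (3.3) completes the proof. □

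We turn to the SR1 update. One update can increase the norm of the error matrix by a large factor. However, a weighted sum of its singular values, with the largest weights on the smallest values, can increase only in proportion to the secant error.

**Lemma 3.4.** *Let $\{H_k\}$ be generated by (2.6) from arbitrary vectors $s_k\ne0$ and $g_k$. Let $G$ be any symmetric matrix, and put $\eta_k:=\|g_k-Gs_k\|/\|s_k\|$ and $\Gamma:=8/\nu^2$. Then, for all $K$,*

$$\sum_{k<K}\|H_{k+1}-H_k\|\le2\Gamma^n\Big(\|H_0-G\|+2\sum_{k<K}\eta_k\Big). \tag{3.4}$$

*Proof.* For symmetric $F$, define $V(F):=\sum_{i=1}^n\Gamma^i\sigma_i(F)$. Singular values are $1$-Lipschitz in the spectral norm, so

$$|V(F)-V(F')|\le2\Gamma^n\|F-F'\|. \tag{3.5}$$

*Step 1: exact data.* Suppose that $\|s\|=1$, $T:=\|Fs\|>0$ and $|s^TFs|\ge\nu T$. Put $F_+:=F-Fss^TF/(s^TFs)$. We claim that

$$V(F_+)\le V(F)-\|F_+-F\|. \tag{3.6}$$

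Write $\sigma_i=\sigma_i(F)$. We have $\|F_+-F\|=T^2/|s^TFs|\le T/\nu$, and so

$$\sigma_i(F_+)\le\sigma_i+T/\nu\quad\text{for all }i. \tag{3.7}$$

Also $F_+s=0$, which gives $\sigma_n(F_+)=0$. From $F_+=\big(I-Fss^T/(s^TFs)\big)F$ we get $\|F_+u\|\le(2/\nu)\|Fu\|$ for all $u$.

Let $j$ be the number of singular values of $F$ that exceed $\nu T/2$. Then $j\ge1$, because $\sigma_1\ge T$. For $j\le i<n$, let $U$ be the span of orthonormal eigenvectors of $F$ belonging to $\sigma_{i+1},\dots,\sigma_n$. Write $s=u+w$ with $u\in U$ and $w\perp U$. Then

$$\nu T\le|s^TFs|\le\|Fu\|+\|w\|T\le\nu T/2+\|w\|T,$$

so $\|w\|\ge\nu/2$. Thus $U+\mathbb Rs$ has dimension $n-i+1$. A unit vector $u'+ts$ of this space, with $u'\in U$, has $|t|\|w\|\le1$. Hence $|t|\le2/\nu$ and $\|u'\|\le3/\nu$, and

$$\|F_+(u'+ts)\|=\|F_+u'\|\le6\nu^{-2}\sigma_{i+1}.$$

The Courant–Fischer theorem now yields

$$\sigma_i(F_+)\le\Gamma\sigma_{i+1}\quad\text{for }j\le i<n. \tag{3.8}$$

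Use (3.7) for $i<j$, (3.8) for $j\le i<n$, and $\sigma_n(F_+)=0$. This gives

$$V(F_+)\le V(F)-\Gamma^j\sigma_j+\frac T\nu\sum_{1\le i<j}\Gamma^i\le V(F)-\Gamma^jT\Big(\frac\nu2-\frac2{\nu\Gamma}\Big)=V(F)-\frac{\nu\Gamma^jT}4.$$

Since $\nu\Gamma^j/4\ge2/\nu$, (3.6) follows.

*Step 2: general data.* We show that

$$V(H_{k+1}-G)\le V(H_k-G)-\|H_{k+1}-H_k\|+4\Gamma^n\eta_k. \tag{3.9}$$

This is clear if $H_{k+1}=H_k$. Otherwise, rescale $(s_k,g_k)$ so that $\|s_k\|=1$; this changes neither (2.6) nor $\eta_k$. There is a symmetric $W$ with $Ws_k=g_k-Gs_k$ and $\|W\|=\eta_k$, namely $\eta_k$ times a suitable reflection or the identity.

Put $F=H_k-G-W$. Then $r_k=-Fs_k$, so Step 1 applies with $s=s_k$, and $F_+=H_{k+1}-G-W$. Inequality (3.6) and two applications of (3.5) give (3.9). Summing (3.9), and using $V\ge0$ and $V(H_0-G)\le2\Gamma^n\|H_0-G\|$, proves (3.4). □

For the BFGS update we use the classical trace identity. Byrd and Nocedal [6] used it to show that a fixed fraction of line search iterations are well behaved; see [12] for recent line search complexity bounds on convex functions. The next lemma shows that the quantity it controls is a curvature bound for the nonsmooth trust region model.

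**Lemma 3.5.** *Let Assumptions 3.1 and 3.3 hold. Suppose that $H_k$ is generated by (2.7) and that $s_k$ minimizes $\check p_k$ over $\|s\|\le\delta_k$. Then $b_k:=1+\|H_ks_k\|^2/(s_k^TH_ks_k)$ is a curvature bound. Moreover, with $\Lambda:=\max\{M/\nu,9(M+\nu)\}$,*

$$q_K(\theta)\le\frac{1+\Lambda+\operatorname{tr}H_0}{1-\theta}\qquad\text{for all }K\ge1\text{ and }\theta\in(0,1).$$

*Proof.* By (3.2), $t:=\|g_k\|/\|s_k\|\le M$. If $g_k$ is not shifted, then $s_k^T\bar g_k>0$ and $\|\bar g_k\|^2/s_k^T\bar g_k\le M/\nu$. If it is shifted, then $s_k^T\bar g_k\ge(t+\nu)\|s_k\|^2$ and $\|\bar g_k\|\le3(t+\nu)\|s_k\|$. In both cases $s_k^T\bar g_k>0$ and $\|\bar g_k\|^2\le\Lambda s_k^T\bar g_k$. In particular, all $H_k$ are positive definite.

By the optimality condition of the convex subproblem, $s_k$ also minimizes $\ell_k(d)+s_k^TH_kd$ over $\|d\|\le\delta_k$. For all such $d$, therefore,

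$$\ell_k(0)-\ell_k(d)\le\mathrm{Pred}_k-\tfrac12s_k^TH_ks_k+\|H_ks_k\|\|d\|\le\mathrm{Pred}_k+\tfrac{b_k}2\|d\|^2.$$

The last step uses Young's inequality and $\|H_ks_k\|^2\le b_ks_k^TH_ks_k$. Proposition 2.1(3) now gives (3.1).

Taking traces in (2.7) yields $\sum_{k<K}b_k\le(1+\Lambda)K+\operatorname{tr}H_0$. At least $(1-\theta)K$ terms of this sum are no smaller than $q_K(\theta)$, which proves the bound. □

These lemmas yield the main theorem.

**Theorem 3.1.** *Let Assumption 3.1 hold, together with one of the following:*

*(A) Assumption 3.2;*

*(B) Assumption 3.3, with $H_k$ generated by the SR1 update (2.6);*

*(C) the hypotheses of Lemma 3.5.*

*Then exactly one of the following occurs.*

*(1) Algorithm 1 stops at a KKT point or at an infeasible stationary point.*

*(2) The run is infinite, $\mu_k$ is eventually constant, and some limit point of $\{x_k\}$ is a KKT point.*

*(3) The run is infinite, $\mu_k\to0$, $h(x_k)$ has a positive limit, and some limit point is an infeasible stationary point.*

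*(4) The run is infinite, $\mu_k\to0$, $h(x_k)\to0$, and some limit point is an approximate KKT point at which MFCQ fails.*

*Proof.* If the algorithm stops, (1) follows from Proposition 2.1 and (2.5). Let the run be infinite.

Under (B), Lemma 3.4 with $G=0$ and $\eta_k\le M$ gives $\|H_k\|=\mathscr O(k)$, so Assumption 3.2 holds with $\theta=1$. Under (C), it holds by Lemma 3.5. If $\chi_k\ge\varepsilon>0$ for all large $k$, Lemma 3.3 would contradict Assumption 3.2. Hence $\liminf\chi_k=0$.

Suppose that $\mu_k$ is eventually constant. Then $\{(x_k,y_k)\}$ is bounded. Along a subsequence with $\chi_k\to0$, (2.5) and Proposition 2.1(2) give $\Psi(x_k,y_k)\to0$. This proves (2).

Otherwise $\mu_k\to0$. Since $\pi_k$ converges by (3.3), $h(x_k)$ tends to some $h^*\ge0$. For the infinitely many $k$ with $\mu_k<\mu_{k-1}$, the value $\tilde\mu_k=2\mu_k$ violates (2.5):

$$\chi(x_k;\tilde\mu_k)^2<\tilde\mu_k^2h(x_k). \tag{3.10}$$

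Let $\tilde\lambda_k$ solve (2.2) at $(x_k,\tilde\mu_k)$. Pass to a subsequence of these indices on which $(x_k,\tilde\lambda_k)\to(x^*,\lambda^*)$. By (3.10), the objective of (2.2) vanishes at $(x^*,\lambda^*)$ for $\mu=0$. If $h^*>0$, Proposition 2.1(1) gives (3).

Let $h^*=0$. Then (3.10) and Proposition 2.1(2) give $\Psi(x_k,\tilde\lambda_k/\tilde\mu_k)\to0$. Moreover, (3.10) implies

$$\sum_i(1-\tilde\lambda_{k,i})[c_i(x_k)]^-<\tilde\mu_k^2\sum_i[c_i(x_k)]^-,$$

so some component of $\tilde\lambda_k$ exceeds $1-\tilde\mu_k^2$. Thus $\lambda^*\ne0$, while $A(x^*)\lambda^*=0$ and $c(x^*)^T\lambda^*=0$. Hence MFCQ fails at $x^*$, and (4) holds. □

Under LICQ, as assumed in [1], case (4) cannot occur. The same lemmas also bound the number of iterations.

**Theorem 3.2.** *Let Assumptions 3.1 and 3.3 hold, and let $\varepsilon,\bar\mu\in(0,1]$ and $\theta\in(\theta^*,1]$. Suppose that $\mu_k\ge\bar\mu$ and $\|\Psi(x_k,y_k)\|_\infty>\varepsilon$ for $0\le k<N$. Then, for any curvature bounds,*

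$$\sum_{K=1}^N\frac1{q_K(\theta)}\le\frac C{(\bar\mu\varepsilon)^2},$$

*where $C$ depends only on $M$, $\pi_0$, $\theta$ and the parameters of Algorithm 1. Under the hypotheses of Lemma 3.5, $N=\mathscr O((\bar\mu\varepsilon)^{-2})$.*

*Proof.* By (2.5) and Proposition 2.1(2), $\chi_k\ge\varepsilon':=\bar\mu\varepsilon/\sqrt2$ for $k<N$. Apply Lemma 3.3 with $\varepsilon'$ and $k_0=0$. Here $\zeta$ is a fixed multiple of $\varepsilon'$ and $K_0=\mathscr O(1+|\ln\varepsilon'|)$, which gives the first bound. For the second, take $\theta=(1+\theta^*)/2$ and use Lemma 3.5. □

For fixed $\bar\mu$, the orders obtained in [11] therefore remain valid when only the quantile $q_K(\theta)$ is $\mathscr O(K^t)$.

## 4. LOCAL CONVERGENCE

Near a nondegenerate solution, Lemma 3.4 shows that the SR1 matrices are bounded and even convergent. We work under the following assumptions.

**Assumption 4.1.** Assumption 3.3 holds, the run is infinite, $\mu_k=\bar\mu$ for large $k$, and $x_k\to x^*$. The functions $f$ and $c_i$ have Lipschitz continuous second derivatives near $x^*$. The point $x^*$ is feasible, has active set $\mathcal A$, satisfies LICQ, and is a strict second-order point of $p(\cdot\,;\bar\mu)$. That is, there is $\lambda^*$ such that:

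- $\nabla_xL(x^*,\lambda^*;\bar\mu)=0$;
- $0<\lambda_i^*<1$ for $i\in\mathcal A$, and $\lambda_i^*=0$ otherwise;
- $G:=\nabla^2_{xx}L(x^*,\lambda^*;\bar\mu)$ is positive definite on the null space of $A_{\mathcal A}(x^*)^T$.

**Assumption 4.2.** For large $k$, $\|s_k\|\le\min\{\delta_k,\sqrt{\chi_k}\}$, and $s_k$ is a stationary point of $\check p_k$ whenever this inequality is strict.

Assumption 4.2 can be enforced. If $\chi_k\le1$, a minimizer of $\check p_k$ over this smaller ball satisfies (2.3), by Proposition 2.1(3).

Write $L_*(x)=L(x,\lambda^*;\bar\mu)$, $\Pi(x)=p(x;\bar\mu)-p(x^*;\bar\mu)$ and $\Pi_k=\Pi(x_k)$. Near $x^*$,

$$p(x;\bar\mu)=L_*(x)+\phi(c_{\mathcal A}(x)),\qquad\phi(t):=\sum_{i\in\mathcal A}\big([t_i]^-+\lambda_i^*t_i\big)\asymp\|t\|. \tag{4.1}$$

By LICQ and the second-order condition, the matrix

$$J:=\begin{bmatrix}G&-A_{\mathcal A}(x^*)\\A_{\mathcal A}(x^*)^T&0\end{bmatrix}$$

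is nonsingular. We first compare the different measures of error.

**Lemma 4.1.** *Let Assumption 4.1 hold. For $x$ near $x^*$, let $\lambda$ solve (2.2) at $(x,\bar\mu)$, and write $\chi=\chi(x;\bar\mu)$. Then*

$$\Pi(x)\asymp\|x-x^*\|^2+\|c_{\mathcal A}(x)\|\asymp\chi^2,\qquad\|\lambda-\lambda^*\|=\mathscr O(\chi).$$

*Proof.* Put $e=x-x^*$. By (4.1), $\Pi(x)=\frac12e^TGe+o(\|e\|^2)+\phi(c_{\mathcal A}(x))$. Choose $\varrho>0$ such that $G+\varrho A_{\mathcal A}(x^*)A_{\mathcal A}(x^*)^T$ is positive definite. Near $x^*$,

$$\phi(c_{\mathcal A}(x))\ge\varrho\|c_{\mathcal A}(x)\|^2=\varrho\|A_{\mathcal A}(x^*)^Te\|^2+o(\|e\|^2).$$

Applying this to one half of the term $\phi$ proves the first equivalence.

Inserting $\lambda^*$ in (2.2) gives $\chi^2=\mathscr O(\|e\|^2+\|c_{\mathcal A}(x)\|)$. Conversely, (2.2) gives $\lambda_i=\mathscr O(\chi^2)$ for $i\notin\mathcal A$, and hence $\bar\mu\nabla f(x)-A_{\mathcal A}(x)\lambda_{\mathcal A}=\mathscr O(\chi)$. By LICQ, $\lambda_{\mathcal A}\to\lambda^*_{\mathcal A}$ as $x\to x^*$. These components thus stay away from $0$ and $1$, and (2.2) gives $c_{\mathcal A}(x)=\mathscr O(\chi^2)$.

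The map $(x,\lambda_{\mathcal A})\mapsto(\bar\mu\nabla f(x)-A_{\mathcal A}(x)\lambda_{\mathcal A},\,c_{\mathcal A}(x))$ vanishes at $(x^*,\lambda^*_{\mathcal A})$ and has Jacobian $J$ there. The inverse function theorem yields $\|e\|+\|\lambda-\lambda^*\|=\mathscr O(\chi)$. □

The first step of the next proof is the new one. The other two follow the established arguments for second-order corrections [14, 20] and for the Dennis–Moré condition [10].

**Theorem 4.1.** *Let Assumptions 4.1 and 4.2 hold, and let $H_k$ be generated by (2.6) from any symmetric $H_0$. Then $\{H_k\}$ converges. If only finitely many updates are skipped, then*

$$\lim_{k\to\infty}\frac{\|x_{k+1}-x^*\|}{\|x_k-x^*\|}=0.$$

*Proof. Step 1: the matrices converge.* By Lemma 4.1 and Assumption 4.2, the errors in Lemma 3.4 satisfy

$$\eta_k=\mathscr O\big(\|x_k-x^*\|+\|s_k\|+\|\lambda_k-\lambda^*\|\big)=\mathscr O(\Pi_k^{1/4}). \tag{4.2}$$

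So $\eta_k\to0$, and (3.4) gives $b_k:=1+\|H_k\|=o(k)$. For large $k$, $\Pi_k$ is positive and nonincreasing. We claim that

$$\Pi_{2K}\le\max\{K^{-8},\,2^{-8}\Pi_K\}\quad\text{for large }K. \tag{4.3}$$

Suppose that $\Pi_{2K}>K^{-8}$. All $\chi_k$ are positive and $\Pi_{2K}\to0$. By Lemma 4.1, there is therefore a constant $\kappa_2>0$ such that, for large $K$, we have $\chi_k\ge\varepsilon:=\kappa_2\sqrt{\Pi_{2K}}$ for all $k<2K$.

Put $q=\max_{k<2K}b_k=o(K)$. By Lemma 3.1, an iteration $k<2K$ can fail only if $\delta_k>\zeta/q$. Hence $\gamma_c\zeta/q\le\delta_K\le\delta_{\max}$, and so $|\ln(q\delta_K/(\gamma_c\zeta))|=\mathscr O(\ln K)$. Lemma 3.2, applied to the iterations $K,\dots,2K-1$, gives

$$\Pi_K\ge\big((1-\theta^*)K-\mathscr O(\ln K)\big)\,\kappa_1\varepsilon\zeta/q.$$

Since $\varepsilon\zeta\asymp\Pi_{2K}$ and $K/q\to\infty$, (4.3) follows.

By (4.3), $K^8\Pi_K$ is bounded along the powers of two. Monotonicity then gives $\Pi_k=\mathscr O(k^{-8})$. Thus $\sum\eta_k<\infty$ by (4.2), and (3.4) shows that $\{H_k\}$ converges.

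From now on, suppose that only finitely many updates are skipped. Then $H_{k+1}s_k=g_k$ for large $k$, so

$$\|(H_k-G)s_k\|\le(\|H_{k+1}-H_k\|+\eta_k)\|s_k\|=o(\|s_k\|). \tag{4.4}$$

*Step 2: the steps are accepted and are interior.* By Lemma 4.1, the index set in (2.4) is $\mathcal A$ for large $k$. Hence $v_k=\mathscr O(\|s_k\|^2)$, and $\tilde x_k:=x_k+s_k+v_k$ satisfies

$$c_{\mathcal A}(\tilde x_k)=c_{\mathcal A}(x_k)+A_{\mathcal A}(x_k)^Ts_k+\mathscr O(\|s_k\|^3).$$

Since $s_k\to0$ and $\nabla L_*(x_k)\to0$,

$$L_*(\tilde x_k)=L_*(x_k)+\nabla L_*(x_k)^Ts_k+\tfrac12s_k^TGs_k+o(\|s_k\|^2).$$

The linearizations of the inactive constraints are positive at $s_k$. By (4.1) and (4.4), we obtain $p(\tilde x_k;\bar\mu)=\check p_k(s_k)+o(\|s_k\|^2)$, that is,

$$\Pi(\tilde x_k)=\Pi_k-\mathrm{Pred}_k+o(\|s_k\|^2). \tag{4.5}$$

Lemma 4.1 and (4.5) give $\|\tilde x_k-x^*\|=\mathscr O(\chi_k)+o(\|s_k\|)$, whence $\|s_k\|=\mathscr O(\chi_k)$. As $\{H_k\}$ is bounded and $\delta_k\ge\|s_k\|$, (2.3) now gives $\|s_k\|^2=\mathscr O(\mathrm{Pred}_k)$.

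By (4.5), $\liminf\rho_k\ge1$. All late iterations are therefore very successful, and $\delta_k$ stays away from zero. Since $\|s_k\|=\mathscr O(\chi_k)$, the inequality in Assumption 4.2 is eventually strict.

*Step 3: the rate.* Stationarity of $s_k$ gives $\hat\lambda_k\in[0,1]^m$ with

$$\bar\mu\nabla f(x_k)+H_ks_k=A(x_k)\hat\lambda_k,$$

where $\hat\lambda_{k,i}$ is $0$ if the $i$th linearized constraint is positive at $s_k$, and $1$ if it is negative. The components outside $\mathcal A$ vanish, so $\hat\lambda_k\to\lambda^*$ by LICQ. The components in $\mathcal A$ thus lie in $(0,1)$ for large $k$, which forces $c_{\mathcal A}(x_k)+A_{\mathcal A}(x_k)^Ts_k=0$.

Put $e_k=x_k-x^*$ and $u_k=e_k+s_k$. Taylor's theorem and (4.4) give

$$\begin{aligned}Gu_k-A_{\mathcal A}(x_k)(\hat\lambda_k-\lambda^*)_{\mathcal A}&=\mathscr O(\|e_k\|^2)+o(\|s_k\|),\\ A_{\mathcal A}(x_k)^Tu_k&=\mathscr O(\|e_k\|^2).\end{aligned}$$

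The matrix of this system tends to $J$. Since $\|s_k\|\le\|u_k\|+\|e_k\|$, we obtain $\|u_k\|=o(\|e_k\|)$ and $\|v_k\|=\mathscr O(\|e_k\|^2)$. Finally, $e_{k+1}$ is either $u_k$ or $u_k+v_k$. □

Theorem 4.1 concerns full $n\times n$ matrices, whereas the two-step rate in [1, Theorem 4.1] concerns projected ones. Its closest predecessor is the unconstrained $(n+1)$-step result of Byrd, Khalfan and Schnabel [4], which assumes both bounded matrices and no skipped updates.

## 5. EXAMPLES

The first example shows that the threshold $\theta^*$ cannot be lowered.

**Example 5.1.** Fix any parameters of Algorithm 1 and any $\theta\in(0,\theta^*)$. We construct a run in which $b_k=1+|H_k|$ has bounded quantiles $q_K(\theta)$, but the conclusion of Theorem 3.1 fails.

Minimize $-x$ subject to $R-x\ge0$, starting at $x_0=0$, and let each $s_k$ minimize the model over the trust region. As long as $R-x_k\ge1+\delta_{\max}$, we have $\mu_k=1$, $\chi_k^2=1/2$, $v_k=0$ and $\check p_k(s)=-x_k-s+\frac12H_ks^2$. Two kinds of iterations are available:

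- If $H_k\le-2/(\rho^{\rm s}\delta_k)$, then $s_k=\delta_k$ and $\rho_k=(1+|H_k|\delta_k/2)^{-1}<\rho^{\rm s}$. The iteration fails.
- If $H_k\ge0$, then $s_k=\min\{\delta_k,1/H_k\}$, with $1/0=\infty$, and $\rho_k\ge1$. The iteration is very successful.

Choose positive integers $a,a'$ with $\theta<a/(a+a')<\theta^*$, and divide the run into periods of length $a+a'$.

If $\beta\ge\alpha$, then $a\alpha<a'\beta$. In each period, take $H_k=0$ for $a$ iterations and then $H_k=-2/(\rho^{\rm s}\delta_k)$ for $a'$ iterations. Each period multiplies the radius by at most $e^{a\alpha-a'\beta}<1$, so $\sum\delta_k<\infty$.

If $\alpha>\beta$, then $a\beta<a'\alpha$. In each period, take $H_k=-2/(\rho^{\rm s}\gamma_c^a\delta_0)$ for $a$ iterations and then $H_k=2^k$ for $a'$ iterations. By induction, every period starts with a radius of at least $\delta_0$, and its first $a$ iterations fail. The accepted steps satisfy $s_k\le2^{-k}$.

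In both cases the first $a$ matrices of every period equal one fixed number. They make up more than a fraction $\theta$ of every initial segment, so $q_K(\theta)$ is bounded. The total displacement is finite and independent of $R$. For large $R$, the iterates therefore converge to a point other than the unique KKT point $x=R$.

The second example explains why we did not keep the model of [1]. That algorithm reduces its activity tolerance until only exactly active constraints count as active. Its model then does not see a nearby kink of the penalty function.

**Example 5.2.** Apply Algorithm 1 of [1], in exact arithmetic, to

$$\min\ \xi_1+\xi_2\quad\text{s.t.}\quad21\xi_1\ge0,\quad\xi_2\ge0.$$

Use the parameters of [1, Section 5], which include $\rho^{\rm s}=1/4$ and $\mu_0=1$, together with the exact (zero) Hessians and Cauchy steps. Start at $(t_0,10)$ with $0<t_0<1$.

While $\xi_2>0$ and $\xi_1\ne0$, no constraint is active and no iteration is local. The steps are as follows.

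- If $\xi_1>0$, the step is $(-w,-w)$ with $w=\delta_k/\sqrt2$, and the predicted reduction is $2w$.
- If $\xi_1<0$, the step is $(w,-w/20)$ with $w=20\delta_k/\sqrt{401}$, and the predicted reduction is $20.05w$. Conditions (2.10) of [1] hold with $\mu=1$, so this value can be kept.

Only countably many values of $w$ are possible. For all but countably many $t_0$, therefore, $\xi_1$ never vanishes.

With $t=|\xi_1|$, the actual reduction is at most the predicted one minus $21[w-t]^+$. Acceptance thus requires $w\le14t/13$ if $\xi_1>0$, and $w\le4t$ if $\xi_1<0$. In either case an accepted step lowers $\max\{\xi_1,-6\xi_1\}$ by at least $w/2$. The accepted values of $w$ consequently sum to at most $2t_0<2$.

The run is infinite and converges to a point with $\xi_2>8$. This point is neither a first-order point of $p(\cdot\,;1)$ nor an infeasible stationary point. Assumptions 3.1–3.5 of [1] hold on a bounded convex neighborhood of the iterates. Hence [1, Theorem 3.1] does not hold for that algorithm as printed, whereas Theorem 3.1 above covers all of its hypotheses for the algorithm of Section 2.

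## 6. CONCLUDING REMARKS

For bounded iterates, we established the global convergence of a trust region exact penalty algorithm under a condition on a running quantile of the Hessian approximations, and we identified the threshold for its level. A bound on the total variation of the SR1 matrices removed the boundedness assumption for that update, both globally and locally. For a safeguarded BFGS update with exact subproblem solutions, the quantile condition gave the order $\varepsilon^{-2}$ known for bounded matrices [7], as long as the penalty parameter stays away from zero.

The results have limits. Like [1, Theorem 3.1], Theorem 3.1 concerns one limit point rather than all of them. The borderline level $\theta=\theta^*$ is not treated. The constant in Lemma 3.4 is exponential in $n$, and the iteration bound that follows for SR1 is exponential in $\varepsilon^{-2}$. The superlinear rate requires that updates are eventually not skipped. We have not carried out numerical experiments.
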